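\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Tracing locally Pareto optimal points:\\ an elementary existence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bolten, Doganay, Gottschalk and Klamroth on tracing locally Pareto optimal points by an ordinary differential equation (ODE). The solution is defined on the whole asserted interval at once, as the minimizer of the weighted sum over one fixed ball. The proof uses no existence theorem for ODEs, no implicit function theorem and no Lipschitz estimate for the vector field. The assertion of the original theorem about the ends of the maximal interval is false as printed, as a polynomial example shows. We prove it under a quadratic lower bound on the objectives, which covers all convex and all nonnegative objectives, and we describe the only exception that can occur in general.
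\end{abstract}

\section{Introduction}

When two objectives compete, a whole family of compromises has to be computed. For smooth problems, differentiating the optimality condition of a weighted sum with respect to the weight gives an ODE, so that one known compromise generates others by integration. Bolten, Doganay, Gottschalk and Klamroth base this method on a theorem \cite[Theorem~2]{BDGK} with three assertions. The ODE has a unique solution on an explicit interval; this solution continues until the weights are exhausted or the Hessian degenerates; and it consists of locally Pareto optimal points. Their proof establishes Lipschitz bounds for the smallest eigenvalue, the inverse Hessian and the vector field, and then applies the Picard--Lindel\"of theorem repeatedly.

Continuation theory offers a second route to existence, see S\'eguin and Kressner \cite[Theorem~3.1]{SK}, who adapt \cite[Theorem~4.2.1]{KP}. There the implicit function theorem starts the curve, a bound on its speed yields a limit point, and the implicit function theorem restarts the curve. This works for nondegenerate critical points of any index. For minima, we show that the speed bound is the only one of these steps that is needed for existence. The minimizer over a closed ball is a continuous curve from the outset, and one only has to keep it off the boundary. Apart from calculus, this uses just the fact that a continuous function attains its minimum on a compact set.

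The individual ingredients have precedents. Unique \emph{global} minimizers of weighted sums are studied as functions of the weights in \cite{HHIKT,HI} for strongly convex problems, and in \cite[Corollary~1, Lemma~5]{LAC} on compact manifolds. The latter work obtains continuity by compactness, as we do, and differentiability from the implicit function theorem. Interior minimizers and difference quotients also appear in a classical proof of the inverse function theorem \cite[Chapter~2]{Spivak}. The monotonicity of the objectives along a weighted sum path is well known, see, e.g., \cite[Lemma~2]{JHC}. We combine it with the Cauchy--Schwarz inequality in the way that is customary for gradient flows; a related estimate for global minimizers is \cite[Lemma~12]{HI}.

The second assertion of \cite[Theorem~2]{BDGK} needs a correction, because the curve can escape to infinity while the Hessian stays uniformly positive definite. We show that an objective must then tend to $-\infty$ faster than quadratically. Hence the assertion does hold for the convex problems at which \cite{BDGK} is aimed. All other assertions are proved without additional hypotheses and with the original constants.

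After fixing the notation (Section~\ref{sec:notation}), we prove the theorem in Section~\ref{sec:main}. Section~\ref{sec:example} gives the example that makes the correction necessary.

\section{Pareto tracing by minimization over a ball}

\subsection{Notation for weighted sums}\label{sec:notation}

Let $J_0,J_1:\R^n\to\R$ be twice continuously differentiable. A point $x'$ \emph{dominates} $x$ if $J_i(x')\le J_i(x)$ for $i=0,1$, with at least one strict inequality. We call $x$ \emph{locally Pareto optimal} if it has a neighborhood in which no point dominates it. For $\lambda\in[0,1]$ put $J_\lambda=(1-\lambda)J_0+\lambda J_1$, and let $g=\nabla J_0-\nabla J_1$, so that
\begin{equation}\label{eq:affine}
\nabla J_\mu=\nabla J_\lambda-(\mu-\lambda)\,g .
\end{equation}
The smallest eigenvalue $\Lambda(\lambda,x)$ of $\nabla^2J_\lambda(x)$ is continuous in $(\lambda,x)$. A point $x$ satisfies the \emph{strict second order conditions} for $J_\lambda$ if $\nabla J_\lambda(x)=0$ and $\Lambda(\lambda,x)>0$. Vectors carry the Euclidean norm and matrices the spectral norm.

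The tracing equation of \cite{BDGK} is
\begin{equation}\label{eq:ode}
\dot x(\lambda)=f(\lambda,x(\lambda)),\qquad f(\lambda,x)=\bigl(\nabla^2J_\lambda(x)\bigr)^{-1}g(x),
\end{equation}
where $f$ is defined, and continuous, wherever the Hessian is invertible. Derivatives at endpoints of intervals are one-sided.

\subsection{Existence, uniqueness and continuation}\label{sec:main}

Fix $\lambda_0\in[0,1]$ and a point $x_0$ satisfying the strict second order conditions for $J_{\lambda_0}$. By a \emph{branch} we mean a continuous curve $x(\lambda)$, defined on an interval of weights, such that each $x(\lambda)$ satisfies the strict second order conditions for $J_\lambda$. We first check that solving \eqref{eq:ode} is the same as finding a branch.

\begin{lemma}\label{lem:branch}
Let $I\subseteq[0,1]$ be an interval of positive length containing $\lambda_0$.
\begin{itemize}
\item[(i)] A curve $x:I\to\R^n$ with $x(\lambda_0)=x_0$ solves \eqref{eq:ode} if and only if it is a branch. It is then continuously differentiable.
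\item[(ii)] There is at most one such curve.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Along a solution, $\frac{d}{d\lambda}\nabla J_\lambda(x(\lambda))=\nabla^2J_\lambda(x)\dot x-g(x)=0$, so the gradient remains zero. Moreover, $\Lambda(\lambda,x(\lambda))$ is continuous and never zero, so it remains positive. Conversely, along a branch, \eqref{eq:affine} gives
\[
(\mu-\lambda)\,g(x(\lambda))=\nabla J_\mu(x(\mu))-\nabla J_\mu(x(\lambda))=A_\mu\,\bigl(x(\mu)-x(\lambda)\bigr),
\]
where $A_\mu=\int_0^1\nabla^2J_\mu\bigl((1-t)x(\lambda)+tx(\mu)\bigr)\,dt$. As $\mu\to\lambda$, the matrix $A_\mu$ tends to the invertible matrix $\nabla^2J_\lambda(x(\lambda))$. Hence the difference quotient of $x$ tends to $f(\lambda,x(\lambda))$, which is continuous in $\lambda$.

(ii) The set on which two such branches agree is closed in $I$ and contains $\lambda_0$. It is also open. Indeed, if they agree at $\mu$, then for $\lambda$ near $\mu$ both lie in a small ball about $x(\mu)$ on which $J_\lambda$ is strictly convex and so has at most one critical point. Thus they agree on $I$.
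\end{proof}

\begin{theorem}[cf.\ {\cite[Theorem~2]{BDGK}}]\label{thm:main}
Let $\Delta,\delta>0$, let $B$ be the closed ball of radius $\delta$ about $x_0$, and suppose that $\Lambda>0$ on
\[
Q=\bigl([\lambda_0-\Delta,\lambda_0+\Delta]\cap[0,1]\bigr)\times B .
\]
This is true for all small $\Delta,\delta$. It is also true under the hypothesis of \cite{BDGK}, namely that $\|\nabla^2J_i(x)-\nabla^2J_i(x_0)\|\le L_H\|x-x_0\|$ on $B$ for $i=0,1$ and that, for some $\varrho\in(0,1)$,
\begin{equation}\label{eq:hyp}
L_H\,\delta+\bigl(\|\nabla^2J_0(x_0)\|+\|\nabla^2J_1(x_0)\|\bigr)\Delta\le(1-\varrho)\,\Lambda(\lambda_0,x_0).
\end{equation}
With the convention $\delta/0=\infty$, set
\[
C_3=\max_Q\|f\|,\qquad \Delta'=\min\{\Delta,\delta/C_3\},\qquad
[\lambda_l,\lambda_u]=[\lambda_0-\Delta',\lambda_0+\Delta']\cap[0,1].
\]
\begin{itemize}
\item[(i)] Equation \eqref{eq:ode} has exactly one solution on $[\lambda_l,\lambda_u]$ with $x(\lambda_0)=x_0$. It is continuously differentiable, and $x(\lambda)$ is the minimizer of $J_\lambda$ over $B$.
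\item[(ii)] This solution has a unique maximal extension within $[0,1]$. Its domain $I'$ is a relatively open interval, with endpoints $\lambda_l'<\lambda_u'$, on which $\Lambda(\lambda,x(\lambda))>0$. At least one of the following holds:
\begin{itemize}
\item[(a)] $\lambda_u'=1$;
\item[(b)] $0$ is an accumulation point of $\Lambda(\lambda,x(\lambda))$ as $\lambda\nearrow\lambda_u'$;
\item[(c)] $\|x(\lambda)\|\to\infty$ and $J_1(x(\lambda))/\|x(\lambda)\|^2\to-\infty$ as $\lambda\nearrow\lambda_u'$.
\end{itemize}
The same is true for $\lambda\searrow\lambda_l'$, with $\lambda_l'=0$ in (a) and $J_0$ in (c). In particular, (a) or (b) holds at each end if, for some constant $K$,
\begin{equation}\label{eq:growth}
J_i(x)\ge-K(1+\|x\|^2)\qquad\text{for all }x\in\R^n,\ i=0,1 .
\end{equation}
\item[(iii)] For each $\lambda\in I'$, the point $x(\lambda)$ satisfies the strict second order conditions for $J_\lambda$. It is a strict local minimizer of $J_\lambda$ and is locally Pareto optimal.
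\end{itemize}
\end{theorem}

\begin{proof}
For small $\Delta,\delta$ we have $\Lambda>0$ on $Q$ by continuity. Under \eqref{eq:hyp}, for $(\lambda,x)\in Q$ the matrix
\[
\nabla^2J_\lambda(x)-\nabla^2J_{\lambda_0}(x_0)
=\bigl(\nabla^2J_\lambda(x)-\nabla^2J_\lambda(x_0)\bigr)+(\lambda-\lambda_0)\nabla^2(J_1-J_0)(x_0)
\]
has norm less than $\Lambda(\lambda_0,x_0)$, so again $\Lambda(\lambda,x)>0$.

\medskip
(i) For $\lambda\in[\lambda_l,\lambda_u]$, the function $J_\lambda$ is strictly convex on the compact ball $B$. Let $x(\lambda)$ be its unique minimizer there; in particular $x(\lambda_0)=x_0$. This curve is continuous: if $\lambda_k\to\lambda$, every accumulation point of $x(\lambda_k)$ minimizes $J_\lambda$ over $B$ and therefore equals $x(\lambda)$.

Let $[a,b]$ be the largest subinterval of $[\lambda_l,\lambda_u]$ containing $\lambda_0$ on which $\nabla J_\lambda(x(\lambda))=0$. It is closed by continuity, and $x$ is a branch on it. Suppose that $b<\lambda_u$. By Lemma~\ref{lem:branch}(i), or trivially if $b=\lambda_0$,
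\[
\|x(b)-x_0\|\le C_3\,(b-\lambda_0)<\delta .
\]
So for all $\lambda$ near $b$ the minimizer $x(\lambda)$ is interior to $B$, and hence critical. This contradicts the choice of $b$. Thus $b=\lambda_u$, and likewise $a=\lambda_l$. Now Lemma~\ref{lem:branch} gives (i).

\medskip
(ii) By Lemma~\ref{lem:branch}, the branches through $(\lambda_0,x_0)$ fit together to a largest one, and this is the unique maximal solution. Its domain $I'$ is relatively open, because (i), applied at $(\mu,x(\mu))$, continues the branch to a neighborhood in $[0,1]$ of any $\mu\in I'$.

Suppose that (a) and (b) fail, and write $\beta=\lambda_u'$. Then $\beta\notin I'$, and there is $c>0$ with $(1-\lambda)\Lambda(\lambda,x(\lambda))\ge c$ on $[\lambda_0,\beta)$. Along the branch, \eqref{eq:affine} and \eqref{eq:ode} give $\nabla J_1(x)=-(1-\lambda)g(x)=-(1-\lambda)\nabla^2J_\lambda(x)\dot x$. Therefore $\varphi(\lambda)=J_1(x(\lambda))$ satisfies
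\[
\dot\varphi=-(1-\lambda)\,\dot x^\top\nabla^2J_\lambda(x)\,\dot x\le-c\,\|\dot x\|^2\qquad\text{on }[\lambda_0,\beta).
\]
For $\lambda_0\le\mu<\lambda<\beta$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:energy}
c\,\|x(\lambda)-x(\mu)\|^2\le(\lambda-\mu)\int_\mu^\lambda c\,\|\dot x(t)\|^2\,dt\le(\beta-\mu)\bigl(\varphi(\mu)-\varphi(\lambda)\bigr).
\end{equation}
If $\varphi$ were bounded on $[\lambda_0,\beta)$, then by \eqref{eq:energy} and the Cauchy criterion $x(\lambda)$ would have a limit $y$ as $\lambda\nearrow\beta$. By continuity, $\nabla J_\beta(y)=0$ and $\Lambda(\beta,y)\ge c$, so the branch would extend to $\beta$, which is impossible. Hence $\varphi$ decreases to $-\infty$. This forces $\|x(\lambda)\|\to\infty$, as $J_1$ is bounded on bounded sets. Dividing \eqref{eq:energy} by $(\beta-\mu)\|x(\lambda)\|^2$, with $\mu$ fixed, we obtain
\[
\limsup_{\lambda\nearrow\beta}\frac{\varphi(\lambda)}{\|x(\lambda)\|^2}\le-\frac{c}{\beta-\mu}.
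\]
Letting $\mu\nearrow\beta$ proves (c), which is incompatible with \eqref{eq:growth}. For the lower end, exchange $J_0$ with $J_1$ and $\lambda$ with $1-\lambda$.

\medskip
(iii) The second order conditions hold because $x$ is a branch. By Taylor's formula, $J_\lambda(x')>J_\lambda(x(\lambda))$ for all $x'\ne x(\lambda)$ near $x(\lambda)$. Since both weights are nonnegative, no such $x'$ dominates $x(\lambda)$.
\end{proof}

\begin{remark}
(i) Condition \eqref{eq:growth} holds for every objective that is bounded below. It also holds for every convex objective, since such a function lies above its tangent planes.

(ii) In \cite[Theorem~2]{BDGK} we read the misprint $\lambda_u=\lambda_0-\Delta'$ as $\lambda_u=\lambda_0+\Delta'$, and the conditions $\lambda_u=1$, $\lambda_l=0$ as conditions on the maximal interval. That interval has to be open \emph{relative to} $[0,1]$ if it is to contain an initial weight $0$ or $1$.

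(iii) We keep the weights in $[0,1]$, as does \cite[Lemma~1]{BDGK}. One may instead form $C_3$ over all of $[\lambda_0-\Delta,\lambda_0+\Delta]\times B$. This presupposes that the Hessians are invertible there, so $\Lambda>0$ on this set by connectedness. The proofs of Lemma~\ref{lem:branch} and Theorem~\ref{thm:main}(i) then apply word for word on the untruncated interval $[\lambda_0-\Delta',\lambda_0+\Delta']$.
\end{remark}

\section{An example of escape to infinity}\label{sec:example}

Only alternatives (a) and (b) are listed in \cite[Theorem~2(ii)]{BDGK}. To see that (c) cannot be omitted, take $n=1$, $p>2$ and
\[
J_0(x)=\frac{|x|^p}{p}-\frac{x^2}{2},\qquad J_1(x)=-\frac{|x|^p}{p}-\frac{x^2}{2}.
\]
For $x>0$ we have $J_\lambda'(x)=(1-2\lambda)x^{p-1}-x$ and $J_\lambda''(x)=(p-1)(1-2\lambda)x^{p-2}-1$. Consequently
\[
x(\lambda)=(1-2\lambda)^{-1/(p-2)},\qquad 0\le\lambda<\tfrac12,
\]
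is a branch with $\Lambda(\lambda,x(\lambda))=p-2$ throughout. It tends to infinity as $\lambda\nearrow\frac12$. Thus $\lambda_u'=\frac12$, and both (a) and (b) fail.

For $p=4$ the objectives are polynomials, and all hypotheses of \cite[Theorem~2]{BDGK} hold with $\lambda_0=\frac38$, $x_0=2$ and small $\Delta,\delta$. The continuation argument given there breaks down because the lengths of the successive steps can have a finite sum although $\Lambda$ is constant along the curve. Since $p>2$ is arbitrary, the example also shows that in Theorem~\ref{thm:main} the exponent $2$ of \eqref{eq:growth} cannot be increased.

\section{Conclusion and Outlook}

The tracing theorem rests on two observations. The minimizer of $J_\lambda$ over a ball solves the ODE until it reaches the boundary, and the decrease of $J_1$ controls how far the solution can travel. The first gives the explicit interval of existence, and the second determines how the maximal solution can end. Both require only continuous Hessians. Further regularity remains relevant for the convergence orders of the integration schemes in \cite{BDGK}, which we have not treated. Since the construction already is a constrained minimization, it may also be a convenient starting point for problems with convex constraints.

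\begin{thebibliography}{9}

\bibitem{BDGK} M.~Bolten, O.~T.~Doganay, H.~Gottschalk and K.~Klamroth.
Tracing locally Pareto optimal points by numerical integration.
arXiv:2004.10820. All references are to the version of April 2020.

\bibitem{HHIKT} N.~Hamada, K.~Hayano, S.~Ichiki, Y.~Kabata and H.~Teramoto.
Topology of Pareto sets of strongly convex problems.
arXiv:1904.03615, 2019.

\bibitem{HI} N.~Hamada and S.~Ichiki.
Simpliciality of strongly convex problems.
arXiv:1912.09328, 2019.

\bibitem{JHC} L.~Jiang, C.~Huang and L.~Chen.
SURF: Steering the scalarization weight to uniformly traverse the Pareto front.
arXiv:2605.20619, 2026.

\bibitem{KP} S.~G.~Krantz and H.~R.~Parks.
\emph{The Implicit Function Theorem: History, Theory, and Applications}.
Birkh\"auser, 2002.

\bibitem{LAC} K.~Liu, P.-A.~Absil and J.~Chen.
MPFA: A Pareto front approximation method for Riemannian bi-objective optimization.
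arXiv:2609.09857, 2026.

\bibitem{SK} A.~S\'eguin and D.~Kressner.
Continuation methods for Riemannian optimization.
arXiv:2106.08839, 2021.

\bibitem{Spivak} M.~Spivak.
\emph{Calculus on Manifolds}.
Benjamin, 1965.

\end{thebibliography}
\end{document}
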